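# CHARACTERIZATION OF SUBGRADIENT GRAPHICAL DERIVATIVES IN DIMENSIONS $n\ge2$ AND SECOND-ORDER OPTIMALITY CONDITIONS VIA CONVOLUTION SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the graphical derivative of the proximal subdifferential of an arbitrary lower semicontinuous function on $\mathbb R^n$ at a proximal stationary point. For $n\ge2$ we determine which cones are graphs of such derivatives and how they are related to the epi-limits of second-order difference quotients. Besides the known subdifferential inclusion, the only relation is a Darboux property with respect to boundaries of convex bodies. For $n\ge2$ the same method describes all outer limits of subdifferentials along sequences that epi-converge to a given prox-bounded function. In every dimension we obtain the strongest necessary condition for local minimality, and the weakest sufficient condition for quadratic growth, that can be based on an upper estimate of the graphical derivative.

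**Keywords.** Variational analysis, subgradient graphical derivative, second subderivative, infimal convolution, epi-convergence, second-order optimality conditions

**AMS Subject Classification.** 49J52, 49J53, 90C46, 49L25

## 1 Introduction

Consider the constrained optimization problem
$$\text{minimize }\ \varphi(x)\quad\text{subject to }\ F(x)\in\Omega,\tag{1.1}$$
where $\varphi\colon\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous (l.s.c.), $F$ is continuous, and $\Omega$ is closed. We work with the essential objective $f:=\varphi+\delta_{F^{-1}(\Omega)}$, which can be any l.s.c. function, at a point $\bar x$ with $0\in\partial_pf(\bar x)$.

Eberhard and Mordukhovich [10], following Eberhard and Wenczel [11], used infimal convolutions to compare three kinds of second-order conditions at such points. The first kind involves the second subderivative $f''_-(\bar x,0;\cdot)$. The second involves the graphical derivative $D(\partial_pf)(\bar x,0)$, and the third involves its polar. Behind this comparison lies a basic question: *how much does the derivative of the subdifferential say about the second-order behavior of the function?*

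If $f$ is prox-regular, subdifferentially continuous and twice epi-differentiable, the answer is the formula of Poliquin and Rockafellar [17], [18, Theorem 13.40]:
$$D(\partial_pf)(\bar x,0)=\partial h,\qquad h:=\tfrac12f''_-(\bar x,0;\cdot).\tag{1.2}$$
In general only the inclusion "$\supset$" remains. The necessary condition of the second kind is obtained in [10, Proposition 6.8] under extra assumptions. Chieu, Hien, Nghia and Tuan [7] showed that the sufficient condition of the second kind does not ensure quadratic growth. They proved that positive definiteness of the graphical derivative does, although it is not necessary. Recent second-order studies such as [13, 16] rely on prox-regularity.

We answer the question without regularity assumptions.

- For $n\ge2$, Theorem 5.1 characterizes all pairs formed by the graphical derivative and the set of epi-limits of the second-order difference quotients of one l.s.c. function. Corollary 5.2 is the exact substitute for (1.2) for twice epi-differentiable functions.
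- For $n\ge2$, Theorem 4.5 describes all outer limits of subdifferentials under epi-convergence to a prox-bounded function. Attouch's theorem [1] and extensions such as [14] identify the limit for special sequences, and [9] constructs smooth approximations that produce the Clarke subdifferential.
- For every $n$, Theorem 6.3 gives the best necessary and sufficient conditions that use only an upper estimate of the graphical derivative.

Several ingredients have known ancestors. Moving a gradient along a path by small oscillations is familiar from work on ranges of gradients [3]. Functions with prescribed Clarke subdifferentials are constructed in [4], and a Darboux property of gradients is proved in [15]. Proposition 2.1 adapts the description of limit sets in [2, 5], and Theorem 6.2 uses Perron's method [12]. The new points are the convex form of the Darboux property and the proof that it is the only obstruction.

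## 2 Preliminaries in Second-Order Variational Analysis

We follow the terminology of [18]. Functions take values in $(-\infty,\infty]$. We write $B_\rho(x)$ for an open ball and $\mathbb B$ for the closed unit ball. A set $G\subset\mathbb R^n\times\mathbb R^n$ is identified with the mapping $G(x):=\{v\mid(x,v)\in G\}$.

A vector $v$ belongs to the *proximal subdifferential* $\partial_pg(x)$ if $g(x)$ is finite and, for some $r\ge0$,
$$g(y)\ge g(x)+\langle v,y-x\rangle-r\|y-x\|^2\quad\text{for all $y$ near }x.$$
The *limiting subdifferential* $\partial g(x)$ consists of the limits of $v_k\in\partial_pg(x_k)$ with $(x_k,g(x_k))\to(x,g(x))$. The graphs of $\partial_pg$ and $\partial g$ have the same closure, so either may be used in outer limits.

If l.s.c. functions $g_k$ epi-converge to $g$, then
$$\operatorname{gph}\partial g\subset\operatorname*{Lim\,inf}_{k\to\infty}\operatorname{gph}\partial_pg_k.\tag{2.1}$$
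For a proximal subgradient, this follows by minimizing $g_k-\theta$ over a small closed ball, where the quadratic $\theta$ touches $g$ strictly from below. Closedness of the inner limit gives the rest; cf. [18, Corollary 8.47].

We call a finite function $g$ on an open set *paraconcave* if locally $g-c\|\cdot\|^2$ is concave for some $c$. We use the following standard facts [6, 18].

- Paraconcave functions are locally Lipschitz and are differentiable wherever they have a proximal subgradient.
- The set $\partial g(x)$ consists of the limits of gradients at nearby points. It equals $\{\nabla g(x)\}$ at points of differentiability.
- Sums and finite minima preserve paraconcavity, with $\partial(g_1+g_2)\subset\partial g_1+\partial g_2$ and $\partial\min\{g_1,g_2\}\subset\partial g_1\cup\partial g_2$.

For $r\ge0$ let $\mathcal X_r$ be the set of l.s.c. functions $g$ with $g(0)=0$ and $g\ge-r\|\cdot\|^2$, and put $\mathcal X:=\bigcup_r\mathcal X_r$. Under epi-convergence $\mathcal X_r$ is a compact metric space [18, Theorems 7.6 and 7.58], whose metric we denote by $\mathbf d$. The rescaling
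$$S_tg(x):=t^{-2}g(tx),\qquad t>0,$$
preserves $\mathcal X_r$ and is continuous in $(t,g)$.

Suppose $0\in\partial_pf(\bar x)$. After translating, subtracting a constant and adding the indicator of a small closed ball, we have $\bar x=0$ and $f\in\mathcal X$. At a local minimizer we get $f\in\mathcal X_0$. We keep this normalization throughout. The graph of $D(\partial_pf)(0,0)$ is then the closed cone
$$T_f:=\operatorname*{Lim\,sup}_{t\downarrow0}\ t^{-1}\operatorname{gph}\partial_pf=\operatorname*{Lim\,sup}_{t\downarrow0}\ \operatorname{gph}\partial_pS_tf.$$

Let $\mathcal F_f$ be the set of *blow-ups* of $f$, that is, of epi-limits of sequences $S_{t_k}f$ with $t_k\downarrow0$. Write $f'':=f''_-(0,0;\cdot)$. Compactness and (2.1) give
$$\tfrac12f''(x)=\liminf_{t\downarrow0,\ y\to x}S_tf(y)=\min_{g\in\mathcal F_f}g(x),\qquad \operatorname{gph}\partial g\subset T_f\ \text{ for all }g\in\mathcal F_f.\tag{2.2}$$
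Twice epi-differentiability means that $\mathcal F_f$ is a singleton. The origin is a *strict local minimizer of order two* if $f\ge\beta\|\cdot\|^2$ near it for some $\beta>0$. This is equivalent to $f''>0$ on the unit sphere [18, Theorem 13.24].

Call a nonempty compact set $\mathcal F\subset\mathcal X_r$ *chain transitive* if it is invariant under all $S_t$ and there are $g_k\in\mathcal F$ and $\tau_k\in[\frac14,\frac12]$ such that $\mathbf d(S_{\tau_k}g_k,g_{k+1})\to0$ and every member of $\mathcal F$ is a cluster point of $(g_k)$. A singleton $\{h\}$ is chain transitive exactly when $h$ is positively homogeneous of degree two.

**Proposition 2.1 (sets of blow-ups).** *The sets $\mathcal F_f$ with $f\in\mathcal X_r$ are precisely the chain transitive subsets of $\mathcal X_r$.*

**Proof.** The set $\mathcal F_f$ is nonempty, compact and invariant, and the distance from $S_tf$ to it tends to $0$ as $t\downarrow0$. Choose scales, with successive ratios at most $\frac12$, along which $S_tf$ clusters at every blow-up. Refine them to a sequence $t_k$ with $\tau_k:=t_{k+1}/t_k\in[\frac14,\frac12]$. Let $g_k$ be a point of $\mathcal F_f$ nearest to $S_{t_k}f$. Uniform continuity of $S$ on $[\frac14,\frac12]\times\mathcal X_r$ yields chain transitivity.

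Conversely, let $\mathcal F$ be chain transitive. Put $t_1:=1$, $t_{k+1}:=\tau_kt_k$ and $A_k:=\{t_k/8\le\|x\|\le t_k\}$. Define $f\in\mathcal X_r$ by $f(0):=0$ and
$$f(x):=\min\{S_{1/t_k}g_k(x)\mid x\in A_k\},\qquad x\ne0,$$
with $\min\emptyset=\infty$.

Suppose $g_k\to g$ along a subsequence. By uniform continuity, $S_{t_k/t_{k+j}}g_{k+j}\to g$ along it for each fixed integer $j$. On a small ball about any $x\neq0$, and for large $k$, the function $S_{t_k}f$ is bounded below by the minimum of these functions over a fixed finite range of $j$. It is bounded above on that ball by one of them, because consecutive annuli overlap in a ratio of at least $2$. Hence $S_{t_k}f\to g$, the convergence at the origin being obvious. Thus $\mathcal F\subset\mathcal F_f$. Every blow-up of $f$ has the form $S_\tau g$ for such a $g$, so equality holds. △

## 3 Infimal Convolutions with Variable Parameters

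By (2.2), the blow-ups give a lower estimate for $T_f$. We now show that convolution with a slowly vanishing parameter preserves the blow-ups and makes this estimate exact.

**Theorem 3.1 (smoothing gives the smallest graphical derivative).** *Let $f_0\in\mathcal X_r$. There is a locally Lipschitz function $f_1\in\mathcal X_r$, paraconcave outside the origin, whose subgradients at $x$ tend to $0$ as $x\to0$, and such that*
$$\mathcal F_{f_1}=\mathcal F_{f_0},\qquad T_{f_1}=T_0:=\operatorname{cl}\bigcup_{g\in\mathcal F_{f_0}}\operatorname{gph}\partial_pg.$$

**Proof.** Adding $r\|\cdot\|^2$ and subtracting it at the end, we may assume $r=0$. For $j\in\mathbb N$ let $\Pi_j$ be the set of pairs $(y,v)$ with $f_0(y)<\infty$ and
$$f_0(y')\ge f_0(y)+\langle v,y'-y\rangle-\tfrac j2\|y'-y\|^2\quad\text{for all }y'.\tag{3.1}$$

We claim that the contingent cone to $\Pi_j$ at the origin lies in the cone $T_0$. Let $t_k(y_k,v_k)\in\Pi_j$ with $t_k\downarrow0$ and $(y_k,v_k)\to(y,v)$. We may assume $S_{t_k}f_0\to g$. Inequality (3.1) holds for $S_{t_k}f_0$ at $(y_k,v_k)$. Passing to the limit along recovery sequences gives (3.1) for $g$ at $(y,v)$, and the choice $y'=0$ shows that $g(y)<\infty$. So $v\in\partial_pg(y)$, as claimed.

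Hence there are numbers $\delta_j\downarrow0$ such that
$$d(\zeta;T_0)\le\|\zeta\|/j\quad\text{whenever }\zeta\in\Pi_j,\ \|\zeta\|\le\delta_j.\tag{3.2}$$
Choose a smooth nonincreasing function $\mu\colon(0,\infty)\to[1,\infty)$ such that $\mu(s)\to\infty$ and $s\mu'(s)\to0$ as $s\downarrow0$, and such that
$$(j+2)s\le\delta_j\quad\text{for }j=\lceil\mu(s)\rceil\text{ and all small }s.$$
A function of $-\log s$ that grows slowly enough has these properties. Put $f_1(0):=0$ and
$$f_1(x):=\min_y\Big\{f_0(y)+\tfrac12\mu(\|x\|)\,\|x-y\|^2\Big\},\qquad x\ne0.$$

Comparison with $y=0$ gives $0\le f_1(x)\le\frac12\mu(\|x\|)\|x\|^2=o(\|x\|)$. It also gives $\|x-y\|\le\|x\|$ for every minimizer $y$. Thus, locally outside the origin, $f_1$ is an infimum of functions with uniformly bounded Hessians, and so it is paraconcave there.

Let $f_1$ be differentiable at a small $x\ne0$. Take a minimizer $y$, and put $s:=\|x\|$, $j:=\lceil\mu(s)\rceil$ and $v:=\mu(s)(x-y)$. Then $(y,v)\in\Pi_j$ and $\|(y,v)\|\le(j+2)s\le\delta_j$. Moreover,
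$$\|x-y\|=\|v\|/\mu(s),\qquad\|\nabla f_1(x)-v\|\le\tfrac12|\mu'(s)|s^2=o(s).$$
Therefore $(x,\nabla f_1(x))=(y,v)+o(\|(y,v)\|)$. It follows that the subgradients of $f_1$ tend to $0$, that $f_1$ is locally Lipschitz, and, by (3.2), that $T_{f_1}\subset T_0$.

Finally, suppose $S_{t_k}f_0\to g$. Since $f_1\le f_0$, the upper epi-limit of $S_{t_k}f_1$ is at most $g$. If $x_k\to x\neq0$ and $S_{t_k}f_1(x_k)$ is bounded, the rescaled minimizers $y_k$ converge to $x$ because $\mu\to\infty$. Also $S_{t_k}f_1(x_k)\ge S_{t_k}f_0(y_k)$. Hence $S_{t_k}f_1\to g$. By compactness $\mathcal F_{f_1}=\mathcal F_{f_0}$, and then $T_0\subset T_{f_1}$ by (2.2). △

## 4 Limits of Subdifferentials under Epi-Convergence

This section determines which vectors, beyond those in (2.1), can be limits of subgradients. The answer rests on the following notion.

**Definition 4.1 (traps).** *Let $E\subset\mathbb R^n$ be closed. A compact convex set $C$ is an $E$-*TRAP *for $g$ at $x$ if $g$ is finite and Lipschitz near $x$ and*
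$$\partial g(x)\subset\operatorname{int}C,\qquad E\cap\operatorname{bd}C=\emptyset.$$

In particular, there are no traps at points near which $g$ is not Lipschitz. In the next two lemmas $E$ is a closed set with
$$\operatorname*{Lim\,sup}_{k\to\infty,\ y\to x}\partial g_k(y)\subset E.\tag{4.1}$$

**Lemma 4.2 (Darboux property).** *Let l.s.c. functions $g_k$ epi-converge to $g$, let (4.1) hold, and let $C$ be an $E$-trap for $g$ at $x$. Then there is $\rho>0$ such that $\partial_pg_k(y)\subset C$ for all $y\in B_\rho(x)$ and all large $k$.*

**Proof.** Let $\sigma$ be the support function of $C$, and let $L:=\max_{q\in C}\|q\|$. There are $\delta>0$ and a closed ball $V$ of radius $\rho_0$ about $x$ such that
$$g(y')-g(y)\le\sigma(y'-y)-\delta\|y'-y\|\quad\text{for }y,y'\in V.$$
This follows from $\partial g(x)\subset\operatorname{int}C$ and the mean value theorem. By (4.1) we may also assume that $\partial g_k(y)$ misses $\operatorname{bd}C$ for $y\in V$ and large $k$.

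Choose $\rho>0$ with $(2L+\delta)\rho<\delta\rho_0$. For $y'\in B_\rho(x)$, minimize
$$y\mapsto g_k(y)+\sigma(y'-y)$$
over $V$. By epi-convergence, its values on $\operatorname{bd}V$ are at least $g(x)-L\rho+\delta(\rho_0-\rho)-o(1)$. Along a recovery sequence for $x$ they are at most $g(x)+L\rho+o(1)$. Both estimates are uniform in $y'$. So for large $k$ the minimum is finite and is attained at an interior point $y$.

By the sum rule, $\partial g_k(y)$ meets $\partial\sigma(y'-y)$. The latter set lies in $\operatorname{bd}C$ unless $y=y'$. Hence $y=y'$, which means that
$$g_k(y')\le g_k(y)+\sigma(y'-y)\quad\text{for all }y,y'\in B_\rho(x).$$
Every proximal subgradient $q$ on this ball therefore satisfies $\langle q,\cdot\rangle\le\sigma$, that is, $q\in C$. △

The next lemma is the converse, and it is the main step of our constructions.

**Lemma 4.3 (insertion of gradients).** *Let $g_k$ be paraconcave and equi-Lipschitz on a ball about $x$, let them converge there uniformly to $g$, and let (4.1) hold. Given $v\in\mathbb R^n$, suppose that either $g$ has no $E$-trap at $x$, or $v$ belongs to $E$ and to every such trap.*

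*Then for any $\varepsilon,N>0$ there is a ball $U\subset B_\varepsilon(x)$ about $x$ with the following property. For all large $k$, one can change $g_k$ by at most $\varepsilon$ on a compact subset of $U$ to obtain paraconcave equi-Lipschitz functions $\tilde g_k$ such that:*

(i) *$d(q;E)<\varepsilon$ for all $q\in\partial\tilde g_k(y)$ with $y\in U$;*

(ii) *$\tilde g_k$ is differentiable at $x$, and either $\nabla\tilde g_k(x)=v$ or $\|\nabla\tilde g_k(x)\|>N$.*

**Proof.** Put $P:=\{q\mid d(q;E)<\varepsilon\}$. Call a sequence $(\phi_k)$ *admissible* if, on some fixed ball about $x$ and for large $k$, its members are paraconcave, converge uniformly to $g$, and have all their subgradients in one compact subset of $P$. By (4.1) and the Lipschitz bound, $(g_k)$ is admissible.

Let $A$ be the set of all $q$ for which some admissible sequence satisfies $\phi_k(x)=g(x)$ and $\nabla\phi_k(x)=q$. We establish three properties of $A$ and then glue.

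*Step 1: $\partial g(x)\subset A$.* Given $q\in\partial g(x)$, inclusion (2.1) provides $y_k\to x$ with $q_k:=\nabla g_k(y_k)\to q$. Take
$$\phi_k(y):=g_k(y+y_k-x)+\langle q-q_k,y-x\rangle+g(x)-g_k(y_k).$$

*Step 2: $A$ is a union of connected components of $P$.* These components are polygonally connected. So it suffices to show that $q\in A$ and $[q,q+e]\subset P$ imply $q+e\in A$. Let $(\phi_k)$ correspond to $q$, and choose $\rho_k\downarrow0$ so that $\partial\phi_k\subset q+k^{-1}\mathbb B$ on $B_{\rho_k}(x)$. Take a smooth function $\chi\colon\mathbb R^n\to[0,1]$ supported in $B_1(0)$ and equal to $1$ near $0$. Define
$$b_k(y):=\frac{\rho_k}{k}\,\chi\Big(\frac{y-x}{\rho_k}\Big)\arctan\frac{k\langle e,y-x\rangle}{\rho_k}.$$
Then $b_k\to0$ uniformly, $b_k(x)=0$ and $\nabla b_k(x)=e$. All gradients of $b_k$ lie within $O(1/k)$ of the segment $[0,e]$. Thus $(\phi_k+b_k)$ is admissible, and $q+e\in A$.

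*Step 3: $P\cap\operatorname{co}A\subset A$.* Let $q\in P$ be a convex combination of $q_1,\dots,q_m\in A$, with corresponding sequences $(\phi_k^i)$. Put
$$\ell(y):=g(x)+\langle q,y-x\rangle,\qquad\omega_k(y):=\min_i\phi^i_k(y)-k^{-1}\|y-x\|.$$
The sequence $(\omega_k)$ is admissible. For fixed $k$ we have $\min_i\phi_k^i(y)\le\ell(y)+o(\|y-x\|)$. Hence $\omega_k<\ell$ on $V_k\setminus\{x\}$ for a small closed ball $V_k$ about $x$.

Choose $\delta_k\in(0,1/k)$ smaller than the minimum of $\ell-\omega_k$ on $\operatorname{bd}V_k$, and replace $\omega_k$ on $V_k$ by $\min\{\omega_k,\ell-\delta_k\}$. This changes $\omega_k$ by at most $\delta_k$ and leaves it unchanged near $\operatorname{bd}V_k$. The new function equals $\ell-\delta_k$ near $x$. Adding $\delta_k$ gives an admissible sequence showing that $q\in A$.

*Step 4: conclusion.* Suppose first that $A$ is bounded, and let $C:=\operatorname{cl}\operatorname{co}A$. If $q\in E\cap C$, then the ball $B_\varepsilon(q)\subset P$ meets $\operatorname{co}A$, so it lies in $A$ by Steps 2 and 3. Since $A$ is open, we obtain
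$$E\cap C\subset A\subset\operatorname{int}C.$$
With Step 1, this shows that $C$ is a trap. Hence $v\in E\cap C\subset A$, and we put $q:=v$. If instead $A$ is unbounded, we choose $q\in A$ with $\|q\|>N$.

Let $(\phi_k)$ correspond to $q$. Take a ball $U\subset B_\varepsilon(x)$ about $x$ whose closure lies in the balls on which $(g_k)$ and $(\phi_k)$ are admissible. With $\eta_k:=\sup_U|\phi_k-g_k|+1/k\to0$, define
$$\tilde g_k:=\min\big\{g_k,\ \phi_k-\eta_k+\sqrt{\eta_k}\,\|\cdot-x\|^2\big\}\quad\text{on }U,$$
and $\tilde g_k:=g_k$ elsewhere. The second function is the smaller one near $x$. For large $k$ the first is the smaller one near $\operatorname{bd}U$. Also $|\tilde g_k-g_k|\le2\eta_k$, and $(\tilde g_k)$ is admissible on $U$. This gives all the assertions. △

Once a large gradient is available, any gradient can be inserted using only large intermediate ones. This is the only place where the dimension matters.

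**Corollary 4.4 (insertion through a sphere).** *Let $n\ge2$. Let $g$ be paraconcave near $y$ and differentiable at $y$ with $q_0:=\nabla g(y)\ne0$. Let $v\in\mathbb R^n$, $M>\max\{\|q_0\|,\|v\|\}$ and $\varepsilon>0$. Then $g$ can be changed by at most $\varepsilon$, on a compact subset of a ball $U\subset B_\varepsilon(y)$, into a paraconcave function whose gradient at $y$ is $v$ and whose subgradients on $U$ lie within $\varepsilon$ of*
$$E:=\{sq_0\mid1\le s\le M/\|q_0\|\}\cup\{q\mid\|q\|=M\}\cup\{v\}.$$

**Proof.** The segment and the sphere together form a connected set containing $q_0$. Every $E$-trap for $g$ at $y$ therefore contains the sphere, and by convexity it contains $v$. Apply Lemma 4.3 to the constant sequence $g_k=g$ with $N:=M+\varepsilon$. By (i), the second alternative in (ii) cannot occur. △

**Theorem 4.5 (all outer limits of subdifferentials).** *Let $n\ge2$. Let $g$ be proper, l.s.c. and prox-bounded, and let $G\subset\mathbb R^n\times\mathbb R^n$ be closed. The following are equivalent:*

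(i) *$G=\operatorname{Lim\,sup}_k\operatorname{gph}\partial_pg_k$ for some l.s.c. functions $g_k$ that epi-converge to $g$.*

(ii) *$\operatorname{gph}\partial_pg\subset G$, and for each $x$ every $G(x)$-trap for $g$ at $x$ contains $G(x)$.*

**Proof.** Implication (i)⟹(ii) follows from (2.1) and Lemma 4.2.

Assume (ii), and let $g_k(y):=\inf_z\{g(z)+\frac k2\|y-z\|^2\}$. For large $k$ these envelopes are finite and paraconcave. They increase to $g$ and epi-converge to it. If $q=\nabla g_k(y)$, then $q\in\partial_pg(y-q/k)$. Hence $\operatorname{Lim\,sup}_k\operatorname{gph}\partial g_k\subset G$.

Fix $(x,v)\in G$ and $\varepsilon\in(0,1)$. If infinitely many $g_k$ have a gradient of norm greater than $1/\varepsilon$ in $B_\varepsilon(x)$, take one of them. Otherwise the $g_k$ are eventually equi-Lipschitz on this ball. The ball then contains points $y-q/k\in\operatorname{dom}g$, so $g_k\to g$ uniformly on it. In this case apply Lemma 4.3 with $E=G(x)$ and $N=1/\varepsilon$.

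In both cases we obtain, for arbitrarily large $k$, a function whose gradient at some point of $B_\varepsilon(x)$ equals $v$ or has norm greater than $1/\varepsilon$. If that gradient is not $v$, apply Corollary 4.4. The resulting function is within $2\varepsilon$ of $g_k$ and has gradient $v$ at a point of $B_\varepsilon(x)$. Each of its subgradient pairs $(y,q)$ belongs to $\operatorname{gph}\partial g_k$, or lies within $3\varepsilon$ of $G$, or satisfies $\|q\|>1/\varepsilon-\varepsilon$.

Carry this out with $\varepsilon_j\downarrow0$ and $k_j\uparrow\infty$ along a sequence $(x_j,v_j)\in G$ that clusters at every point of $G$. The functions obtained satisfy (i). △

## 5 Characterization of Subgradient Graphical Derivatives

We can now prove the main result. Its condition (c) has no counterpart in Theorem 4.5. It appears because large subgradients of $S_tf$ can remain visible in $T_f(0)$.

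**Theorem 5.1 (graphical derivatives and blow-ups).** *Let $n\ge2$, let $T\subset\mathbb R^n\times\mathbb R^n$ be a closed cone, and let $\mathcal F\subset\mathcal X$. There is $f\in\mathcal X$ with $T_f=T$ and $\mathcal F_f=\mathcal F$ if and only if $\mathcal F$ is chain transitive and the following conditions hold:*

(a) *$\operatorname{gph}\partial_pg\subset T$ for all $g\in\mathcal F$.*

(b) *For each $(u,v)\in T$ with $\|u\|=1$ there is $g\in\mathcal F$ such that $v$ belongs to every $T(u)$-trap for $g$ at $u$.*

(c) *If $T(0)\ne\{0\}$, then some $g\in\mathcal F$ has no $T(u)$-trap at some unit vector $u$.*

*In this case $f$ can be chosen locally Lipschitz and paraconcave outside the origin. It can in addition be chosen with a strict local minimum at the origin if and only if all members of $\mathcal F$ are nonnegative.*

**Proof.** *Necessity.* Chain transitivity and (a) follow from Proposition 2.1 and (2.2). Let $(u,v)\in T_f$, and take $v_k\in\partial_pS_{t_k}f(u_k)$ with $t_k\downarrow0$ and $(u_k,v_k)\to(u,v)$. Along a subsequence $S_{t_k}f\to g\in\mathcal F_f$. Lemma 4.2 with $E=T_f(u)$ gives (b).

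If $T_f(0)\neq\{0\}$, there are pairs $(x_k,v_k)\to(0,0)$ in $\operatorname{gph}\partial_pf$ with $v_k\ne0$ and $\|x_k\|/\|v_k\|\to0$. If some $x_k=0$, then every blow-up is infinite on the half-space $\langle v_k,\cdot\rangle>0$, and (c) holds. Otherwise put $t_k:=\|x_k\|$, and assume that $x_k/t_k\to u$ and $S_{t_k}f\to g$. The subgradients $v_k/t_k\in\partial_pS_{t_k}f(x_k/t_k)$ are unbounded. By Lemma 4.2, $g$ has no $T_f(u)$-trap at $u$.

*Sufficiency.* Proposition 2.1, Theorem 3.1 and (a) provide a function $f_1$ as in Theorem 3.1 with $\mathcal F_{f_1}=\mathcal F$ and $T_{f_1}\subset T$. We insert the missing directions of $T$ on disjoint annuli.

Put $W:=\{\frac12<\|y\|<2\}$ and $T^a:=\{\zeta\mid d(\zeta;T)\le a\|\zeta\|\}$. We will use the elementary implication
$$\zeta\in T^a,\quad\|\zeta'-\zeta\|\le b\|\zeta\|,\quad b\le\tfrac12\quad\Longrightarrow\quad\zeta'\in T^{2(a+b)}.\tag{5.1}$$

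Call $(x,v)\in T$ *normalized* if $\|x\|=1$, or if $x=0$ and $\|v\|=1$. Fix such a pair and $\varepsilon\in(0,\frac1{10})$.

- If $\|x\|=1$, put $u:=x$ and $v':=v$, and take $g$ from (b).
- If $x=0$, take $g$ and $u$ from (c), and put $v':=v/\varepsilon$.

In both cases $(u,v')\in T^\varepsilon$.

*Claim.* For arbitrarily small $t$, the function $S_tf_1$ can be changed by at most $2\varepsilon$ on a compact subset of $W$ into a function $\tilde g$, paraconcave on $W$, with two properties. First, $\tilde g$ has gradient $v'$ at some point of $B_\varepsilon(u)$. Second, every $(y,q)\in\operatorname{gph}\partial\tilde g$ with $y\in W$ satisfies
$$\|q\|\le2/t,\qquad\text{and either }(y,q)\in T^{20\varepsilon}\text{ or }\|q\|\ge1/(2t).\tag{5.2}$$

To prove the claim, note that for small $t$ all subgradient pairs $(y,q)$ of $S_tf_1$ over $W$ lie in $T^\varepsilon$ and satisfy $\|q\|<1/t$. This holds because $T_{f_1}\subset T$ and the subgradients of $f_1$ tend to $0$.

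Suppose first that, for arbitrarily small $t$, the function $S_tf_1$ has a gradient of norm greater than $1/\varepsilon$ at some $y_0\in B_\varepsilon(u)$. For such $t$ put $\hat g:=S_tf_1$.

Otherwise $S_tf_1$ is Lipschitz with constant $1/\varepsilon$ on $B_\varepsilon(u)$ for all small $t$. Then $|\frac d{dt}f_1(tu)|\le t/\varepsilon$ for almost all small $t$, so $S_tf_1(u)$ is bounded. Choose $t_k\downarrow0$ with $S_{t_k}f_1\to g$. This convergence is uniform near $u$. Apply Lemma 4.3 at $u$ to the vector $v'$, with $E=T(u)$ and $N=1/\varepsilon$. For a large $k$ put $t:=t_k$, $\hat g:=\tilde g_k$ and $y_0:=u$.

In both cases all subgradient pairs $(y,q)$ of $\hat g$ over $W$ lie in $T^{4\varepsilon}$ and satisfy $\|q\|<1/t$. We may also assume $t<1$ and $\|v'\|<1/t$. If $q_0:=\nabla\hat g(y_0)$ equals $v'$, take $\tilde g:=\hat g$.

If not, then $\|q_0\|>1/\varepsilon$. Obtain $\tilde g$ from Corollary 4.4 at $y_0$, with the vector $v'$ and $M=1/t$. A new subgradient pair $(y,q)$ is of one of three types.

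- If $q$ is within $\varepsilon$ of the sphere, then $1/(2t)\le\|q\|\le2/t$.
- If $q$ is within $\varepsilon$ of $v'$, then $(y,q)$ is within $3\varepsilon$ of $(u,v')\in T^\varepsilon$.
- If $q$ is within $\varepsilon$ of $sq_0$ with $s\ge1$, then $\|(y,q)-s(y_0,q_0)\|\le5s\le5\varepsilon\|s(y_0,q_0)\|$, and $s(y_0,q_0)\in T^{4\varepsilon}$.

By (5.1), condition (5.2) holds for all three types. This proves the claim.

Now take normalized pairs $(x_j,v_j)$ that cluster at every normalized pair of $T$, and take $\varepsilon_j\downarrow0$. The claim yields $v_j'$, $t_j$ and $\tilde g_j$, and we can arrange that $t_{j+1}<t_j/4$ and $t_j\|v'_j\|\to0$. Define
$$f:=S_{1/t_j}\tilde g_j\ \text{ on }t_jW,\qquad f:=f_1\ \text{ elsewhere}.$$
Then $f-f_1=o(\|x\|^2)$. Hence $f\in\mathcal X$, $\mathcal F_f=\mathcal F$ and $\partial_pf(0)=\{0\}$. The function $f$ is paraconcave outside the origin. By (5.2) its subgradients are bounded near the origin, so it is locally Lipschitz.

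By (5.2), a pair $(y,q)\in\operatorname{gph}\partial f$ with $y\in t_jW$ and $\|q\|<\frac12$ lies in $T^{20\varepsilon_j}$. Therefore $T_f\subset T$. On the other hand, the inserted gradient pairs tend to the origin, and their directions cluster at every direction of $T$. Thus $T_f=T$.

Finally, blow-ups at a local minimizer are nonnegative. Conversely, if they are all nonnegative, then $f\ge-o(\|x\|^2)$. Add $\|x\|^2/\nu(\|x\|)$, where $\nu\ge1$ is smooth, tends to $\infty$ slowly enough as $s\downarrow0$, and satisfies $s\nu'(s)\to0$. The origin becomes a strict local minimizer. The added term is $o(\|x\|^2)$ with gradient $o(\|x\|)$, so it changes neither $\mathcal F_f$ nor $T_f$. △

Taking $\mathcal F=\{h\}$ gives the general form of (1.2).

**Corollary 5.2 (twice epi-differentiable functions).** *Let $n\ge2$, let $h\in\mathcal X$ be positively homogeneous of degree two, and let $T$ be a closed cone. There is $f\in\mathcal X$, twice epi-differentiable at $0$ for $0$, with $\frac12f''=h$ and $T_f=T$ if and only if:*

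(a) *$\operatorname{gph}\partial_ph\subset T$;*

(b) *at each unit vector $u$, every $T(u)$-trap for $h$ contains $T(u)$;*

(c) *$T(0)=\{0\}$ whenever such traps exist at all unit vectors.*

**Remark 5.3 (special cases).** Let $n\ge2$.

(i) If $T(0)=\{0\}$ and all the sets $T(u)$ are connected, then (b) and (c) follow from (a). The cone $T_f$ has this form for every $C^{1,1}$ function $f$, since each $T_f(u)$ is then a decreasing intersection of compact connected sets.

(ii) The function $h=\delta_{\{0\}}$ has no traps. So every closed cone containing $\{0\}\times\mathbb R^n$ equals $T_f$ for a locally Lipschitz $f$ with a strict local minimizer of order two at the origin.

(iii) Let $f$ be twice epi-differentiable, with $h=\frac12f''$ strictly differentiable at a unit vector $u$. Any sphere about $\nabla h(u)$ that misses $T_f(u)$ bounds a trap. Hence the distances from $\nabla h(u)$ to the points of $T_f(u)$ fill an interval. In particular, (1.2) holds at $u$ whenever $T_f(u)$ is countable.

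## 6 Second-Order Optimality Conditions

Calculus rules typically provide an upper estimate $T_f\subset T$. This section determines what such an estimate implies about optimality. Here $n\ge1$, and $T$ is any closed cone.

**Definition 6.1 (barriers).** *Let $r\ge0$. An $r$-*BARRIER *for $T$ is a function $\psi=\max\{\theta_0,\dots,\theta_m\}$, $m\ge0$, where*
$$\theta_0(x)=-r\|x\|^2,\qquad\theta_i(x)=\alpha_i-\rho_i\|x-a_i\|^2\ \text{ with }\rho_i>r\quad(i\ge1),$$
*such that $\nabla\theta_i(x)\notin T(x)$ whenever $i\ge1$ and $\theta_i(x)=\psi(x)$.*

**Theorem 6.2 (exact lower bound for second subderivatives).** *Let $h_r$ be the supremum of all $r$-barriers for $T$, and let $\mathcal C_r:=\{f\in\mathcal X_r\mid T_f\subset T\}$.*

(i) *We have $\frac12f''\ge h_r$ for all $f\in\mathcal C_r$.*

(ii) *If $h_r(0)=0$, then $\frac12f''=h_r$ for some locally Lipschitz $f\in\mathcal C_r$ that is twice epi-differentiable at $0$ for $0$.*

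(iii) *Otherwise $h_r\equiv\infty$ and $\mathcal C_r=\emptyset$.*

**Proof.** Let $f\in\mathcal C_r$ and $g\in\mathcal F_f$, and let $\psi$ be an $r$-barrier. We have $g\ge\theta_0$, and $\psi=\theta_0$ outside a compact set. So if $g-\psi$ is negative somewhere, it attains a negative minimum at some $x$. There $\psi(x)=\theta_i(x)$ for some $i\ge1$, and $x$ also minimizes $g-\theta_i$. Hence $\nabla\theta_i(x)\in\partial_pg(x)\subset T(x)$, a contradiction. Thus $g\ge\psi$, and (i) follows from (2.2).

The family of $r$-barriers contains $\theta_0$ and is stable under finite maxima and under all $S_t$. Therefore $h_r$ is l.s.c., $h_r\ge\theta_0$, and $S_th_r=h_r$. If $h_r(0)>0$, then $h_r(x)=t^{-2}h_r(tx)\to\infty$ as $t\downarrow0$ for every $x$. Since $f''(0)=0$ for $f\in\mathcal X$, this and (i) prove (iii).

Let $h_r(0)=0$. We show that $\operatorname{gph}\partial_ph_r\subset T$. Suppose instead that $v\in\partial_ph_r(x_0)\setminus T(x_0)$. Since $h_r\ge\theta_0$, there is $\rho>r$ such that
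$$\theta(x):=h_r(x_0)+\langle v,x-x_0\rangle-\rho\|x-x_0\|^2\le h_r(x)-\|x-x_0\|^2\quad\text{for all }x.$$
As $T$ is closed, there is $\delta>0$ with $\nabla\theta(x)\notin T(x)$ on $B_\delta(x_0)$. Put $\tilde\theta:=\theta+\delta^2/2$. Then $\tilde\theta<h_r$ on the compact set
$$K:=\{\tilde\theta\ge\theta_0\}\setminus B_\delta(x_0).$$
By compactness, some barrier $\psi$ exceeds $\tilde\theta$ on $K$. Consequently $\tilde\theta\ge\psi$ only inside $B_\delta(x_0)$, and so $\max\{\psi,\tilde\theta\}$ is a barrier. Its value at $x_0$ exceeds $h_r(x_0)$, a contradiction.

Theorem 3.1 applied to $f_0=h_r$ now gives (ii). △

**Theorem 6.3 (best conditions based on upper estimates).**

(i) *Some $f\in\mathcal X$ with $T_f\subset T$ has a local minimum at the origin if and only if*
$$\psi(0)=0\quad\text{for every $0$-barrier $\psi$ for }T.\tag{N}$$

(ii) *The origin is a strict local minimizer of order two for every $f\in\mathcal X$ with $T_f\subset T$ if and only if*
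$$\text{for every $r\ge0$, some $r$-barrier for $T$ is positive on the unit sphere.}\tag{S}$$

(iii) *If $n\ge2$, $T(0)=\{0\}$, and all the sets $T(u)$ are connected, then (i) and (ii) remain true with $T_f=T$ in place of $T_f\subset T$.*

**Proof.** Condition (N) says that $h_0(0)=0$. By Theorem 6.2 this is equivalent to $\mathcal C_0\neq\emptyset$, which proves (i).

By compactness and stability under maxima, (S) says that every $h_r$ is positive on the unit sphere. By Theorem 6.2 this holds exactly when $f''>0$ on the sphere for all $f\in\bigcup_r\mathcal C_r$. This proves (ii).

Under the assumptions of (iii), Theorem 5.1 and Remark 5.3(i) show that each $h_r\not\equiv\infty$ equals $\frac12f''$ for some $f$ with $T_f=T$. When $r=0$, this $f$ can be chosen with a local minimum at the origin. The preceding arguments then apply. △

Take $T=T_f$, where $f$ is the normalized essential objective of (1.1). Then (N) is necessary for local optimality and (S) is sufficient for quadratic growth, with no qualification condition. By (i), condition (N) implies every necessary condition on $T_f$ that is preserved when the cone is enlarged. By (ii), condition (S) follows from every sufficient condition for quadratic growth that is preserved when the cone is reduced. This includes the positive definiteness condition of [7, Theorem 3.3]:
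$$\langle v,u\rangle>0\quad\text{for all }(u,v)\in T_f\text{ with }u\ne0.\tag{6.1}$$

Verifying (S) requires finding barriers, and we give no algorithm for this. The classical Rayleigh argument yields a simple test that lies between (6.1) and (S). Call $\beta\in\mathbb R$ an *eigenvalue* of $T$ if $\beta u\in T(u)$ for some $u\ne0$.

**Proposition 6.4 (eigenvalue test).** *Let $f\in\mathcal X$. If $\beta:=\min_{\|u\|=1}f''(u)$ is finite, then it is an eigenvalue of $T_f$. Consequently, every closed cone without nonpositive eigenvalues satisfies* (S).

**Proof.** By (2.2) there are a unit vector $u$ and $g\in\mathcal F_f$ with $2g(u)=\beta$. Then $g\ge\frac12f''\ge\frac\beta2\|\cdot\|^2$, with equality at $u$. Hence $\beta u\in\partial_pg(u)\subset T_f(u)$. The last assertion follows from Theorem 6.3(ii). △

**Example 6.5 (comparison of the conditions).** Let $n=2$. By Theorem 5.1 and Remark 5.3, each cone below equals $T_f$ for some locally Lipschitz $f$.

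(i) Let $J$ be the rotation by a right angle, and let
$$T(u):=\{(1-2s)u+sJu\mid0\le s\le1\}.$$
This cone is realized with $h=\frac12\|\cdot\|^2$. Condition (6.1) fails, but the only eigenvalue is $1$. So the eigenvalue test is strictly weaker than (6.1).

(ii) Let $T:=\operatorname{gph}Q\cup(\{0\}\times\mathbb R^2)$, where $Q$ is a nonsymmetric matrix with a negative eigenvalue. Suppose $T_f\subset T$ and a blow-up $g$ is finite at some $x\neq0$. Its proximal subgradients near $x$ are bounded, so it is Lipschitz near $x$ by [8, Chapter 1, Theorem 7.3]. Then $\nabla g(y)=Qy$ near $x$, which contradicts the asymmetry of $Q$. Hence $f''=\infty$ on the unit sphere. Thus (S) holds although the eigenvalue test fails.

(iii) Let $T(u):=[-u,u]$. This cone is realized both with $h=\frac12\|\cdot\|^2$ and with $h=-\frac12\|\cdot\|^2$. So no condition on $T_f$ alone characterizes quadratic growth among locally Lipschitz functions.

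(iv) Let $T$ be the union of $\{0\}\times\mathbb R^2$ and the rays through $\big((1,0),(1/k,k)\big)$, $k\in\mathbb N$. This closed cone satisfies (6.1), but there is no $c>0$ with $\langle v,u\rangle\ge c\|u\|^2$ on $T$. This answers negatively the question, raised before Theorem 3.3 in [7], of whether positive definiteness is automatically uniform.

## References

[1] H. Attouch, Convergence de fonctions convexes, des sous-différentiels et semi-groupes associés, C. R. Acad. Sci. Paris 284 (1977), 539–542.

[2] V. Azarin, Growth Theory of Subharmonic Functions, Birkhäuser, Basel, 2009.

[3] J. M. Borwein, M. Fabian, I. Kortezov and P. D. Loewen, The range of the gradient of a continuously differentiable bump, J. Nonlinear Convex Anal. 2 (2001), 1–19.

[4] J. M. Borwein, W. B. Moors and X. Wang, Generalized subdifferentials: a Baire categorical approach, Trans. Amer. Math. Soc. 353 (2001), 3875–3893.

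[5] R. Bowen, ω-limit sets for Axiom A diffeomorphisms, J. Differential Equations 18 (1975), 333–339.

[6] P. Cannarsa and C. Sinestrari, Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control, Birkhäuser, Boston, 2004.

[7] N. H. Chieu, L. V. Hien, T. T. A. Nghia and H. A. Tuan, Second order optimality conditions for strong local minimizers via subgradient graphical derivative, arXiv:1903.05746.

[8] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, New York, 1998.

[9] M.-O. Czarnecki and L. Rifford, Approximation and regularization of Lipschitz functions: convergence of the gradients, Trans. Amer. Math. Soc. 358 (2006), 4467–4520.

[10] A. C. Eberhard and B. S. Mordukhovich, First-order and second-order optimality conditions for nonsmooth constrained problems via convolution smoothing, Research Report 2010 #3, Department of Mathematics, Wayne State University, 2010.

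[11] A. C. Eberhard and R. Wenczel, Some sufficient optimality conditions in nonsmooth analysis, SIAM J. Optim. 20 (2009), 251–296.

[12] H. Ishii, Perron's method for Hamilton–Jacobi equations, Duke Math. J. 55 (1987), 369–384.

[13] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Second-order subdifferential optimality conditions in nonsmooth optimization, arXiv:2312.16277.

[14] A. B. Levy, R. A. Poliquin and L. Thibault, Partial extensions of Attouch's theorem with applications to proto-derivatives of subgradient mappings, Trans. Amer. Math. Soc. 347 (1995), 1269–1294.

[15] J. Malý, The Darboux property for gradients, Real Anal. Exchange 22 (1996/97), 167–173.

[16] W. Ouyang and A. Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164.

[17] R. A. Poliquin and R. T. Rockafellar, Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996), 1805–1838.

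[18] R. T. Rockafellar and R. J-B. Wets, Variational Analysis, Springer, Berlin, 1998.
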